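# The shape and the zeros of the numerator for the generalized earth mover's distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summing the generalized earth mover's distance (EMD) over all $d$-tuples of histograms with $n$ bins produces a rational generating function, whose numerator Erickson (2021) used to compute an expected value. We ask what this polynomial looks like. For $d=2$, a closed formula shows that it is palindromic, unimodal and real-rooted. We prove that it is $\gamma$-positive, hence palindromic and unimodal, for all $d$ and $n$, and that the same holds for every power of the EMD. We then prove that its number of nonreal zeros is bounded by an absolute constant. Once $d$ exceeds an absolute constant, the zeros are real and simple for every $n$, and they are separated by explicit trigonometric points.

## 1. Introduction

We study a polynomial introduced in [7], where Erickson extends the EMD from two histograms to $d$ histograms and finds its expected value. His computation passes through a generating function with numerator $N_{(n^d)}(t)$, but in the end it needs only the value at $t=1$.

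For $d=2$, the whole polynomial has been studied. Bourn and Willenbring [2] conjectured that it is palindromic and unimodal. Bourn and Erickson [1] proved this, and Ding and Zeng [6] proved that its zeros are real. The proofs of unimodality and real-rootedness rest on a closed formula for the coefficients, which comes from [5]. We know of no such formula for general $d$, and of no earlier work on the following question: *which of these properties survive when we compare more than two histograms?*

Section 2 summarizes the case $d=2$. In Section 3 we set up the general case, and compare the EMD with the average of the pairwise EMD's.

In Section 4 we prove that $N_{(n^d)}$ is always $\gamma$-positive (Theorem 2). This establishes the Bourn–Willenbring statement for any number of histograms. The theorem also covers all higher moments, for which it seems to be new even when $d=2$.

Section 5 contains our main result (Theorem 4): there is an absolute constant $K$ such that $N_{(n^d)}$ has fewer than $K/d$ conjugate pairs of nonreal zeros. In particular, it is real-rooted for every $n$ as soon as $d\ge K$. The essential fact is that $N_{(n^d)}$ alternates in sign along an explicit sequence of points, and we postpone its proof to Section 6.

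The unweighted analogues of our polynomials are the Simon Newcomb polynomials, which Simion [14] showed to be real-rooted. Their $\gamma$-positivity is also a case of Brändén's theorem on graded posets [3], whose decomposition we adapt in Section 4. One can view $N_{(n^d)}$ as a weighted $h^*$-polynomial of an order polytope, and the study of unimodality and real-rootedness for such polynomials is proposed in [10]. Jochemko and Menon [11] prove real-rootedness for rooted forests with certain weights that are products of functions of single coordinates. The EMD is not of that form.

We expect $N_{(n^d)}$ to be real-rooted in all cases, but we do not prove this for $4\le d<K$, and we do not compute $K$.

## 2. The numerator for 2 histograms: summary and an example

Throughout the paper $n\ge2$, and $r:=n-1$. Let $\mathcal C(s,n)$ be the set of histograms with $s$ units in $n$ bins, that is, the weak compositions of $s$ into $n$ parts. Moving one unit from bin $i$ to bin $j$ costs $|i-j|$, and $\mathrm{EMD}_2^s(\mu_1,\mu_2)$ is the least cost of making $\mu_1$ and $\mu_2$ equal.

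We will use two known results. The first is [5, Theorem 1.2], in the form given by [1, Theorem 4.3]:
$$\sum_{\mu_1,\mu_2\in\mathcal C(s,n)}\mathrm{EMD}^s_2(\mu_1,\mu_2)=\frac{sr}{4s+4r+2}\binom{2s+2r+2}{2s+1}.\tag{1}$$
The generating function of these totals is $N_{(n^2)}(t)/(1-t)^{2n}$. The second result is that $N_{(n^2)}$ has only real zeros [6, Theorem 2.3].

**Example.** For three and four bins,
$$N_{(3^2)}=8t(1+t),\qquad N_{(4^2)}=20t+56t^2+20t^3=20t(1+t)^2+16t^2.$$
A polynomial is **$\gamma$-positive** if, like these two, it has the form $\sum_i\gamma_it^i(1+t)^{m-2i}$ with every $\gamma_i\ge0$. It is then palindromic and unimodal; see [4].

The symmetry depends on the cost. The cost $(i-j)^2$ also has the Monge property used in [7], but for three bins it gives the numerator $12t+8t^2$.

## 3. Extending the numerator to $d$ histograms

### 3.1. Definitions and notation

Let $d\ge2$ and $L:=(d-1)r$. The cost function of [7] is $C(\mathbf m)=\min_y\sum_i|m_i-y|$, which we regard as a convex function on $\mathbb R^d$. Put $\mathrm{wt}(m):=\min\{m,d-m\}$. Since the minimum is attained at a median,
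$$C(\mathbf m)=\int_{\mathbb R}\mathrm{wt}\big(\#\{i:m_i\le u\}\big)\,du.\tag{2}$$

Given $\boldsymbol\mu=(\mu_1,\dots,\mu_d)\in\mathcal C(s,n)^d$, let $M_{\boldsymbol\mu}$ be the $d\times s$ matrix whose $i$th row is weakly increasing and contains $\mu_i(j)$ copies of $j$. By [7, Theorem 4], the **generalized EMD** is the total cost of the columns of $M_{\boldsymbol\mu}$.

Write $X_{ij}:=\mu_i(1)+\dots+\mu_i(j)$. We have $M_{\boldsymbol\mu}(i,x)\le j$ exactly when $X_{ij}\ge x$. Hence (2) gives, as in [8, Proposition 3.6],
$$\mathrm{EMD}_d^s(\boldsymbol\mu)=\sum_{x=1}^sC\big(M_{\boldsymbol\mu}(\bullet,x)\big)=\sum_{j=1}^rC(X_{1j},\dots,X_{dj}).\tag{3}$$

**Definition.** For an integer $p\ge1$, let
$$N^{(p)}(t):=(1-t)^{dr+p+1}\sum_{s\ge0}t^s\sum_{\boldsymbol\mu\in\mathcal C(s,n)^d}\mathrm{EMD}_d^s(\boldsymbol\mu)^p.$$
The **numerator** is $N=N_{(n^d)}:=N^{(1)}$. Following [7], we write $H'=H'_{(n^d)}:=N/(1-t)^{dr+2}$.

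### 3.2. Comparison with the pairwise cost

Let $(x)_a=x(x+1)\cdots(x+a-1)$, and put $b_a(x):=(x)_a/a!$ and $B:=b_r$. Thus $|\mathcal C(s,n)|=B(s+1)$. Let $\mathbf r=(r,\dots,r)$. For $\mathbf a\in\{0,\dots,r\}^d$, and a real function $c$ on this set, define
$$G_{\mathbf a}(t):=\sum_{x\ge1}b_{a_1}(x)\cdots b_{a_d}(x)\,t^x,\qquad S[c]:=\sum_{\mathbf a}c(\mathbf a)\,G_{\mathbf a}(t)\,G_{\mathbf r-\mathbf a}(t).$$
These are rational functions with no pole other than $t=1$.

The number of weakly increasing rows of length $s$ with the entry $a+1$ in position $x$ is $b_a(x)b_{r-a}(s+1-x)$. Therefore the coefficient of $t^{s+1}$ in $S[c]$ is the sum of $c(\mathbf m-\mathbf 1)$ over all columns $\mathbf m$ of all the matrices $M_{\boldsymbol\mu}$. (This count is due to Erickson and Kretschmann [9].) In particular,
$$S[C]=tH'(t).\tag{4}$$

We will compare $C$ with the **pairwise cost**
$$D(\mathbf a):=\binom d2^{-1}\sum_{i<j}|a_i-a_j|.$$
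The function $\binom d2D$ is given by (2) with $m(d-m)$ in place of $\mathrm{wt}(m)$. Since $\frac d2\mathrm{wt}(m)\le m(d-m)\le d\,\mathrm{wt}(m)$, we obtain
$$\tfrac12(d-1)D\le C\le(d-1)D.\tag{5}$$

The advantage of $D$ is that (1) evaluates $S[D]$. Dividing (1) by $B(s+1)^2$ and setting $z=s+1$, we find
$$S[D]=\sum_{z\ge1}E(z)B(z)^dt^z,\tag{6}$$
where
$$E(z):=\epsilon_r\,(z-1)(z+r)\frac{(z+\frac12)_{r-1}}{(z)_r},\qquad\epsilon_r:=\frac{r\,2^{2r-1}\,r!^2}{(2r+1)!}.$$
The ratio of consecutive values of $\epsilon_r^2/r$ is $4(r+1)^3/\big(r(2r+3)^2\big)>1$. Hence
$$\epsilon_r/\sqrt r\ge\epsilon_1=1/3.\tag{7}$$

We also need to know that the expected EMD varies slowly with $s$.

**Lemma 1.** *Let $\mathcal E_s$ be the mean of $\mathrm{EMD}_d^s$ on $\mathcal C(s,n)^d$. Then $1\le\mathcal E_{s+1}/\mathcal E_s\le1+1/s$ for $s\ge1$.*

*Proof.* Choose $\mu'\in\mathcal C(s+1,n)$ uniformly, and delete a uniformly chosen unit to obtain $\mu$. The probability that $\mu$ results, with the deletion made in bin $j$, is proportional to $\mu(j)+1$. Hence $\mu$ is uniform, and
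$$\mathbb E[\mu\mid\mu']=\frac s{s+1}\mu',\qquad\mathbb E[\mu'\mid\mu]=\mu+\frac{\mu+\mathbf 1}{s+n}.$$
Do this independently for $d$ histograms. The last expression in (3) is convex and positively homogeneous in $\boldsymbol\mu$, and it is unchanged when the same vector is added to every $\mu_i$. Both bounds now follow from Jensen's inequality. $\square$

## 4. Gamma-positivity

By (3), adding half a unit to every bin of every histogram does not change the EMD. After this shift, consecutive partial sums of a histogram can never tie, and the generating function breaks into symmetric factors. The resulting blocks are the alternating antichains of Brändén [3]. Our task is to carry the EMD through that decomposition.

**Theorem 2.** *For all $d,n\ge2$ and $p\ge1$, there are integers $\gamma_i\ge0$, with $\gamma_1>0$, such that*
$$N^{(p)}(t)=\sum_{1\le i\le(L+p)/2}\gamma_i\,t^i(1+t)^{L+p-2i}.$$
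*In particular, $N$ is unimodal, has degree $L$ and a simple zero at $0$, and satisfies $N(t)=t^{L+1}N(1/t)$.*

*Proof.* Put
$$U=\frac{\sqrt t}{1-t},\qquad V=\frac{1+t}{1-t},\qquad\Theta=t\frac{d}{dt}.$$
Call a series *positive of degree $m$* if it is a homogeneous polynomial of degree $m$ in $U$ and $V$ with nonnegative coefficients. We have $\Theta U=\frac12UV$ and $\Theta V=2U^2$. Thus $\Theta$ preserves positivity and divisibility by $U^2$, and raises the degree by one.

Let $\Pi=[d]\times[r]$, and put $Y_{ij}=X_{ij}+j/2$ and $T=s+n/2$. The pairs $(s,\boldsymbol\mu)$ correspond bijectively to the *configurations*
$$0<Y_{i1}<\dots<Y_{ir}<T\quad(i\in[d]),\qquad Y_{ij}\in\tfrac j2+\mathbb Z,\quad T\in\tfrac n2+\mathbb Z.$$
For a nonempty proper subset $I\subset\Pi$, let
$$\Delta_I=\max\Big\{0,\ \min_{\Pi\setminus I}Y-\max_IY\Big\},\qquad\omega(I)=\sum_{j=1}^r\mathrm{wt}\big(\#\{i:(i,j)\in I\}\big).$$
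Then $\Delta_I$ is the length of the set of $u$ for which $\{Y\le u\}=I$. By (2) and (3), $\mathrm{EMD}_d^s=\sum_I\omega(I)\Delta_I$. So the $p$th power of the EMD is a nonnegative combination of monomials $\prod_I\Delta_I^{e_I}$ of degree $p$.

Given a configuration, sort $\Pi$ by the values of $Y$, and cut the list wherever the parity of $j$ changes. This gives an ordered partition of $\Pi$ into *blocks*. The parity of $j$ is constant on each block and alternates from block to block, and $(i,j)$ lies in an earlier block than $(i,j+1)$. So once the blocks are fixed, their order already enforces the inequalities $Y_{ij}<Y_{i,j+1}$. Moreover $j=1$ on the first block, and $j=r$ on the last.

Fix the blocks and a monomial. The monomial vanishes identically unless the sets $I$ with $e_I>0$, together with the initial unions of blocks, form a chain. In that case the chain cuts $\Pi$ into *pieces*, say $m$ of them, and the monomial is nonzero exactly when each piece lies strictly below the next.

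Such a configuration is determined by two kinds of independent data: the function $Y-\min Y$ on each piece, and the $m+1$ gaps before, between and after the pieces. The number $T$ is the sum of the gaps and the widths of the pieces. Hence $\sum t^T\prod_I\Delta_I^{e_I}$ is a product of factors of three kinds.

- A gap at either end, or between two blocks, ranges over $\frac12,\frac32,\dots$. If its exponent is $e\ge0$, it contributes $\Theta^eU$, which is positive of degree $e+1$.
- A gap inside a block ranges over $1,2,\dots$ and has an exponent $e\ge1$. It contributes $\sum_{g\ge1}g^et^g=\Theta^{e-1}U^2$, which is positive of degree $e+1$.
- A piece of size $b$ contributes the generating function, by maximum, of the $b$-tuples of integers with minimum $0$. This is $(1-t)^2\sum_{w\ge0}(w+1)^bt^w=U^{-2}\Theta^{b-1}U^2$, which is positive of degree $b-1$.

The total degree is $(p+m+1)+(dr-m)=dr+p+1$, whatever the blocks and the monomial. Summing over both and clearing denominators, we get
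$$t^{n/2}N^{(p)}(t)=\sum_{j=0}^{dr+p+1}c_j\,t^{j/2}(1+t)^{dr+p+1-j},\qquad c_j\ge0.$$
Nothing cancels on the right, so only the indices $j=n+2i$ with integers $i\ge0$ occur. This is the stated expansion. The $\gamma_i$ are integers because $N^{(p)}$ has integer coefficients. The terms $s=0$ and $s=1$ give $\gamma_0=0$ and $\gamma_1>0$. $\square$

**Example.** Let $n=3$ and $d=4$, so that $L=6$. For $s=1,2,3$, the EMD totals are $176$, $4880$ and $51984$. By the theorem, these determine the numerator:
$$\begin{aligned}N_{(3^4)}&=176t+3120t^2+11104t^3+11104t^4+3120t^5+176t^6\\&=176\,t(1+t)^5+2240\,t^2(1+t)^3+2624\,t^3(1+t).\end{aligned}$$
Its value $28800$ at $t=1$ gives the unit normalized expected value $28800\cdot2^4/(4\cdot9!)\approx0.3175$, in agreement with the table in [7].

## 5. The zeros of $N_{(n^d)}$

We first name the points that will separate the zeros. Put $\delta:=\pi/d$, and for $1\le k\le L$ let
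$$\beta_k:=\frac{\pi(k+\frac12)-\delta}{dr+2},\qquad t_k:=-\left(\frac{\sin\beta_k}{\sin(\beta_k+\delta)}\right)^d.$$
Since $\beta_k+\beta_{L+1-k}=\pi-\delta$, we have $0>t_1>\dots>t_L$ and $t_{L+1-k}=1/t_k$. Trigonometric parametrizations of this kind also describe the limiting zeros of Jacobi–Piñeiro polynomials [13].

**Example.** For $n=3$ and $d=4$, the points $t_1,t_2,t_3$ are approximately $-0.029$, $-0.180$, $-0.591$. The first three negative zeros of $N_{(3^4)}$ are approximately $-0.075$, $-0.337$, $-1$. The two lists alternate.

The following proposition is proved in Section 6.

**Proposition 3.** *There is an absolute constant $K\ge4$ such that $(-1)^kN_{(n^d)}(t_k)>0$ whenever $d\ge4$, $n\ge2$ and $d\cdot\min\{k,L+1-k\}\ge K$.*

From it we obtain the main theorem.

**Theorem 4.** *Let $d,n\ge2$, and let $K$ be as in Proposition 3.*

1. *The polynomial $N_{(n^d)}$ has fewer than $K/d$ conjugate pairs of nonreal zeros.*
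2. *If $d\ge K$, then all of its zeros are real and simple. They are $0$ and one point in each interval $(t_{k+1},t_k)$, for $1\le k<L$.*
3. *If $d\le3$, then all of its zeros are real.*

*Proof.* Suppose $d\ge4$, and let $k_0=\lceil K/d\rceil$. The sign of $N(t_k)$ alternates for $k_0\le k\le L+1-k_0$, so $N$ has at least $L+1-2k_0$ distinct negative zeros. By Theorem 2, $N/t$ has degree $L-1$. This leaves at most $2(k_0-1)<2K/d$ further zeros, which proves (2), and also (1) for $d\ge4$.

The case $d=2$ of (3) is [6]. For $d=3$, the EMD is half the sum of the pairwise EMD's [7, Proposition 5]. Hence
$$H'_{(n^3)}=\frac3{2\,r!}\,\frac{d^r}{dt^r}\big(t^rH'_{(n^2)}\big).$$
The function $t^rH'_{(n^2)}$ has $r-1$ negative zeros, counted with multiplicity. It vanishes at $0$ and at $-\infty$, as do its first $r-1$ derivatives. By Rolle's theorem, each differentiation gains at least one negative zero. So $N_{(n^3)}$ has $2r-1=L-1$ negative zeros. $\square$

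**Remark.** By Newton's inequalities, the coefficients of $N_{(n^d)}$ are log-concave in cases (2) and (3). For $4\le d<K$, the proof locates all but a bounded number of the zeros. Whether the remaining ones are real is left open.

## 6. Proof of Proposition 3

Near $t=0$, the alternating series $H'(t_k)$ behaves like a theta series. Elsewhere we show that $t_k$ lies near a crest of the oscillation of $S[D]$, and that passing from $D$ to $C$ cannot change the sign there.

### 6.1. Setup

By palindromicity, it suffices to treat $k\le(L+1)/2$. If the proposition is false, there is a sequence of triples $(d,r,k)$ with
$$d\ge4,\qquad1\le k\le(L+1)/2,\qquad dk\to\infty,\qquad(-1)^kH'(t_k)\le0.\tag{8}$$
All limits are taken along this sequence, and we discard finitely many terms when needed. Implied constants are absolute, except that they may depend on any quantity that we declare fixed.

Write $t=t_k$, $\beta=\beta_k$ and $\alpha=\beta+\delta$. Then $-1\le t<0$, $\beta\le(\pi-\delta)/2$ and $\alpha\le5\pi/8$. Define $z_0$ by either of the equivalent formulas
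$$z_0=re^{i\alpha}\frac{\sin\beta}{\sin\delta},\qquad z_0+r=re^{i\beta}\frac{\sin\alpha}{\sin\delta}.$$
Using principal branches throughout, put
$$\rho:=d\log(1+r/z_0)=-\log|t|-i\pi,\qquad\Psi(z):=B(z)^de^{-\rho z}.$$

On the ray $\arg z=\alpha$ we have $|z+w|\asymp|z|+w$ for $w\ge0$. Also $\beta\asymp k/(dr)$, so that $|z_0|\asymp k$. We will use three scales:
$$v:=\frac{|z_0||z_0+r|}{dr}\asymp\frac{k(k+r)}{dr},\qquad\Lambda:=\frac{|z_0|^2}v\asymp d\min\{k,r\},\qquad\sigma^2:=\frac{r|z_0+r|}{|z_0|}\ge r.$$
Since $(dr)^2\ge dk$, we have $\Lambda\to\infty$. Passing to a subsequence, we may assume that either $v$ is bounded or $v\to\infty$, and that either $d$ is fixed or $d\to\infty$. Let $\delta_\infty=\lim\delta$.

### 6.2. Four lemmas

In this subsection we assume $v\to\infty$, which forces $k\to\infty$.

Let $\chi(x)=1/(1-e^{2\pi ix})$. For a real polynomial $P$ with $P(0)=0$, we have the Lindelöf-type formula
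$$\sum_{x\ge1}P(x)t^x=2\operatorname{Re}\int_0^{\infty e^{i\alpha}}P(x)e^{-\rho x}\chi(x)\,dx.\tag{9}$$
To see this for $t>-1$, integrate $P(x)|t|^x/(2i\sin\pi x)$ around the sector $|\arg x|\le\alpha$. Large arcs of half-integer radius contribute nothing in the limit, because $\operatorname{Re}\rho>0$ and
$$\operatorname{Re}(\rho z_0)=d\int_0^r\operatorname{Re}\frac{z_0}{z_0+w}\,dw>0.$$
For $t=-1$, read the left side as a rational function and use continuity, keeping the ray fixed.

We have $|\chi(x)-1|\le1/(2\pi\operatorname{Im}x)$ and $\operatorname{Im}z_0=vd\sin\delta\ge v$. Therefore
$$|\chi(\lambda z_0)-1|\le1/(\lambda v)\qquad(\lambda>0).\tag{10}$$

From now on we use the coordinates
$$z=uz_0,\qquad u=1+\eta/\sqrt\Lambda>0,\qquad x=\xi z,\qquad y=(1-\xi)z,\qquad0<\xi<1.$$

**Lemma 5.** *For fixed $\eta$, we have $\Psi(z)/\Psi(z_0)=\exp(-e^{i\delta}\eta^2/2)+o(1)$. Moreover, $\arg\Psi(z_0)=dr\beta+\pi/2+o(1)$ modulo $2\pi$.*

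*Proof.* Let $f(z)=d\int_0^r\log(z+w)\,dw-\rho z$, so that
$$f'(z)=d\log(1+r/z)-\rho,\qquad f''(z)=-\frac{dr}{z(z+r)}.$$
The trapezoid rule, with error $O\big(d\int_0^r|z+w|^{-2}dw\big)=O(1/v)$, gives
$$r!^d\,\Psi(z)=\exp\big(f(z)-\tfrac12f'(z)-\tfrac12\rho+O(1/v)\big).$$
Now $f'(z_0)=0$ and $z_0^2f''(z_0)=-\Lambda e^{i\delta}$, and $f''\sim f''(z_0)$ between $z_0$ and $z$. Hence $f'(z)=O(v^{-1/2})$, and $f(z)-f(z_0)=-e^{i\delta}\eta^2/2+o(1)$. Finally, $f(z_0)=dr\log(z_0+r)-dr$ has imaginary part $dr\beta$. $\square$

For $0\le a\le r$, define the complex weights
$$q_a:=\frac{b_a(x)\,b_{r-a}(y)}{B(z)},\qquad\tilde q_a:=\frac{b_a(x)\,\overline{b_{r-a}(y)}}{B(z)}.$$
Then $|\tilde q_a|=|q_a|$, and $\sum_aq_a=1$ by Vandermonde's identity.

We will dominate these weights by a probability distribution. Put $z_1:=|z_0+r|-r$ and $h_0:=|z_0|/z_1$. The formulas for $z_0$ give
$$h_0=\frac{\cos(\beta/2)}{\cos(\beta/2+\delta)}=1+O(1/d),$$
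since $\beta/2+\delta\le7\pi/16$. In particular, $z_1>0$.

Define $\nu_a$ in the same way as $q_a$, with $z_1$ in place of $z_0$. Then $\nu$ is a beta-binomial distribution with mean $\xi r$. Writing $\varsigma:=\sigma\sqrt{\xi(1-\xi)}$, we have
$$\operatorname{Var}\nu=r\xi(1-\xi)\frac{uz_1+r}{uz_1+1}\le h_0\,\varsigma^2\max\{1,1/u\}.\tag{11}$$

**Lemma 6.** *There is a function $R(u)=O(u^3e^{-c_0|\eta|})$, with $c_0>0$ absolute, such that for all $u$, $\xi$ and $a$,*
$$|q_a|\,\big|\Psi(z)/\Psi(z_0)\big|^{1/d}\le h_0^2\,R(u)^{1/d}\,\nu_a.$$
*Consequently $\Psi(z)/\Psi(z_0)=O(R(u))$, and for fixed $\eta$ we have $|q_a|\le(1+O(1/d))\,\nu_a$.*

*Proof.* Let $h(w)=|z_0+w|/(z_1+w)$. The function $|z_0+w|-w$ is decreasing and equals $z_1$ at $w=r$. So $h$ decreases from $h_0$ to $1$ on $[0,r]$, and $h\le1$ afterwards.

Put $\rho_1=d\log(1+r/z_1)$. Because $|z_0+r|=z_1+r$, direct integration gives
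$$J:=\int_0^r\log h(w)\,dw=\frac{\operatorname{Re}(\rho z_0)-\rho_1z_1}d.$$
Comparing sums with this integral, we find for every $\lambda>0$ that
$$\frac{|b_a(\lambda z_0)|}{b_a(\lambda z_1)}=\prod_{j=0}^{a-1}h(j/\lambda)\le h_0e^{\lambda J},\qquad\frac{|B(z_0)|}{B(z_1)}=\prod_{j=0}^{r-1}h(j)\ge e^J.$$
Taking $\lambda=\xi u$ and $\lambda=(1-\xi)u$ yields the stated inequality, with
$$R(u)=\big(B(uz_1)/B(z_1)\big)^de^{-(u-1)\rho_1z_1}.$$

To bound $R$, let $\psi(u)=\log(u^{-3}R(u))$. Then $\psi(1)=0$, and
$$\psi'(1)=-3+dz_1\Big(\sum_{j=0}^{r-1}\frac1{z_1+j}-\log\frac{z_1+r}{z_1}\Big)=O\Big(1+\frac{dr}{z_1+r}\Big)=O\big(1+\sqrt{\Lambda/v}\big).$$
Since $d\ge4$, the term $j=0$ absorbs $3/u^2$ in
$$\psi''(u)=\frac3{u^2}-d\sum_{j=0}^{r-1}\frac{z_1^2}{(uz_1+j)^2}\le-\frac d4\sum_{j=0}^{r-1}\frac{z_1^2}{(uz_1+j)^2}.$$
For $u\le2$, the right side is at most a negative constant times $\Lambda$. Thus, as a function of $\eta$, $\psi$ is concave, has value $0$ and slope $o(1)$ at $0$, and is at most a negative constant at $\pm1$. Hence $\psi\le O(1)-c_0|\eta|$.

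The first consequence follows by summing over $a$, since $h_0^{2d}=O(1)$. The second follows from Lemma 5. $\square$

We measure the remaining quantities in the unit
$$Z:=\sqrt{2\pi/\Lambda}\;\sigma\,|z_0|^2\,|\Psi(z_0)|.$$

**Lemma 7.** *We have $\liminf\,(-1)^{k+1}S[D]/Z\ge2/3$.*

*Proof.* The function $EB^d$ is a polynomial vanishing at $0$. By (6) and (9), $S[D]=2\operatorname{Re}\Phi$, where $\Phi$ is the integral of $E\Psi\chi$ along the ray. From
$$\frac{(z+\frac12)_{r-1}}{(z)_r}=\frac1{\sqrt z\sqrt{z+r-1}}\prod_{j=0}^{r-2}\frac{z+j+\frac12}{\sqrt{z+j}\sqrt{z+j+1}}$$
we see that $E(z)=\epsilon_r\sqrt z\sqrt{z+r}\,(1+O(1/|z|))$ for $|z|\ge1$, and that $E(z)=O(\epsilon_r\sqrt r/|z|)$ for $|z|\le1$. So $E(z)/E(z_0)$ is $O(u+1/u)$, and it tends to $1$ for fixed $\eta$.

By (10), Lemmas 5 and 6, and dominated convergence in $\eta$,
$$\Phi\sim E(z_0)\,\Psi(z_0)\,z_0\sqrt{2\pi/\Lambda}\;e^{-i\delta/2}.$$
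Thus $|\Phi|\sim(\epsilon_r/\sqrt r)Z$. Up to $o(1)$, the argument of $\Phi$ is
$$\frac{\alpha+\beta}2+dr\beta+\frac\pi2+\alpha-\frac\delta2=(dr+2)\beta+\delta+\frac\pi2=(k+1)\pi.$$
Now apply (7). $\square$

For any weights $w_0,\dots,w_r$, write $\langle c,w\rangle:=\sum_{\mathbf a}c(\mathbf a)\,w_{a_1}\cdots w_{a_d}$.

**Lemma 8.** *Suppose that $|c|=O(D)$. Suppose also that, for every fixed $(\xi,\eta)$, both $|\langle c,q\rangle|/\varsigma$ and $|\langle c,\tilde q\rangle|/\varsigma$ have upper limit at most $m$. Then*
$$\limsup\frac{|S[c]|}Z\le\frac{\pi m}{2\sqrt{\cos\delta_\infty}}.$$

*Proof.* Since $c(\mathbf 0)=c(\mathbf r)=0$, formula (9) applies to each $G_{\mathbf a}$ that occurs in $S[c]$. Write it as $G_{\mathbf a}=2\operatorname{Re}g_{\mathbf a}$. Then
$$G_{\mathbf a}G_{\mathbf r-\mathbf a}=2\operatorname{Re}\big(g_{\mathbf a}g_{\mathbf r-\mathbf a}+g_{\mathbf a}\overline{g_{\mathbf r-\mathbf a}}\big).$$
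We sum over $\mathbf a$ inside the double integrals, where $|dx|\,|dy|=|z_0|^2u\,du\,d\xi$. This gives
$$\frac{|S[c]|}Z\le\frac2{\sqrt{2\pi}}\iint\frac{|\langle c,q\rangle|+|\langle c,\tilde q\rangle|}\sigma\left|\frac{\Psi(z)}{\Psi(z_0)}\right||\chi(x)\chi(y)|\,u\,d\eta\,d\xi.$$

We have $\langle D,\nu\rangle\le\sqrt{2\operatorname{Var}\nu}$. So by Lemma 6, (10) and (11), the integrand is
$$O\Big((2+|\eta|)^4e^{-c_0|\eta|}\big/\sqrt{\xi(1-\xi)}\Big),$$
which is integrable. By Lemma 5 and (10), its upper limit is at most $2m\sqrt{\xi(1-\xi)}\exp(-\frac12\eta^2\cos\delta_\infty)$. The reverse Fatou lemma finishes the proof, since $\int_0^1\sqrt{\xi(1-\xi)}\,d\xi=\pi/8$. $\square$

### 6.3. Three cases

*Proof of Proposition 3.* In each case we show that eventually $(-1)^kH'(t)>0$, contradicting (8).

**Case 1: $v$ is bounded.** Then $k=O(d)$, so $d\to\infty$. Also $\beta^2=O(v/(dr))\to0$, so eventually $|t|<1$. Let $\ell(w)=\log(1+r/w)$. We have
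$$\log\frac{\sin\beta}{\sin\alpha}=\log\frac\beta\alpha+O(\alpha\delta),\qquad\frac\beta\alpha=\frac{k+\frac12-\frac1d}{k+r+\frac12+\frac1d}.$$
Hence $\log|t|=-d\,\ell(k+\frac12)+O(1/k)+o(1)$.

Write $H'(t)=\sum_{s\ge1}(-1)^sT_s$, where $T_s=\binom{s+r}r^d\mathcal E_s|t|^s$. By Lemma 1, uniformly in $s\ge1$,
$$\log\frac{T_{s+1}}{T_s}=d\big(\ell(s+1)-\ell(k+\tfrac12)\big)+O\Big(\frac1s+\frac1k\Big)+o(1).\tag{12}$$
The main term decreases in $s$, since $\ell'(w)=-r/(w(w+r))$. We may assume that $k(k+r)/(dr)$ tends to a limit $v_\infty$.

If $v_\infty=0$, then (12) tends to $+\infty$ uniformly for $s<k$, and to $-\infty$ uniformly for $s\ge k$. So $(-1)^kH'(t)/T_k\to1$.

If $v_\infty>0$, then $k\to\infty$, because $k(k+1)\ge k(k+r)/r\sim v_\infty d$. For $s=k+j$ with $j$ fixed, (12) tends to $-(j+\frac12)/v_\infty$. Hence $T_{k+j}/T_k\to Q^{j^2}$, where $Q=e^{-1/(2v_\infty)}$. The main term of (12) is monotone and its errors are bounded, so the ratios $T_{k+j}/T_k$ have uniformly geometric tails. By Jacobi's triple product,
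$$\frac{(-1)^kH'(t)}{T_k}\longrightarrow\sum_{j\in\mathbb Z}(-1)^jQ^{j^2}=\prod_{j\ge1}(1-Q^{2j})(1-Q^{2j-1})^2>0.$$
This settles Case 1.

In the two remaining cases $v\to\infty$. By (4) and Lemma 7, it is enough to find $\kappa>0$ for which the function $c=C/\kappa-D$ satisfies
$$\limsup|S[c]|/Z<2/3.\tag{13}$$
To apply Lemma 8, we fix $(\xi,\eta)$. We will use the ratio
$$\frac{q_{a+1}}{q_a}=\frac{(r-a)(x+a)}{(a+1)(y+r-1-a)}.\tag{14}$$

**Case 2: $v\to\infty$ and $d\to\infty$.** Take $\kappa=\frac34(d-1)$. Then $|c|\le D/3$ by (5). Let $\|q\|=\sum_a|q_a|$. We claim that $\|q\|^d\to1$.

Call $a$ *central* if $|a-\xi r|\le\frac12\xi(1-\xi)(|z|+r)$. By Lemma 6, (11) and Chebyshev's inequality, the sum of $|q_a|$ over the noncentral $a$ is $O(\sigma^2/|z_0+r|^2)=O(1/(dv))$.

By (14), we can choose arguments $\varphi_a$ of the $q_a$ so that
$$\varphi_{a+1}-\varphi_a=\arg\Big(z+\frac a\xi\Big)-\arg\Big(z+\frac{r-1-a}{1-\xi}\Big).$$
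The two real shifts differ by $O(1+|a-\xi r|)$. If $a$ is central, then $|z+w|\asymp|z_0+r|$ for every $w$ between them. There the derivative of $\arg(z+w)$ is
$$-\operatorname{Im}z/|z+w|^2=O\big(v/|z_0+r|^2\big)=O\big(1/(d\sigma^2)\big).$$
So for central $a$ and $b$,
$$\varphi_a-\varphi_b=O\left(\frac{1+(a-\xi r)^2+(b-\xi r)^2}{d\sigma^2}\right).$$

The distribution $\nu$ is a binomial distribution whose success probability is beta distributed, with fourth central moment $O(z_1^{-2})$. Hence the fourth central moment of $\nu$ is $O(r^2+r^4/z_1^2)=O(\sigma^4)$. Since $\sum_aq_a=1$, we conclude that
$$\|q\|^2-1=\sum_{a,b}|q_a||q_b|\big(1-\cos(\varphi_a-\varphi_b)\big)=O\Big(\frac1{d^2}+\frac1{dv}\Big)=o(1/d).$$
This proves the claim.

Next we use the classical bound for Gini's mean difference [12]. If $F$ is the quantile function of $\nu$, then the Cauchy–Schwarz inequality gives
$$\sum_{a,b}|a-b|\,\nu_a\nu_b=2\int_0^1(2w-1)\big(F(w)-\xi r\big)\,dw\le\frac2{\sqrt3}\sqrt{\operatorname{Var}\nu}.$$
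By the claim, Lemma 6 and (11),
$$\langle D,|q|\rangle=\|q\|^{d-2}\sum_{a,b}|a-b|\,|q_a||q_b|\le\Big(\frac2{\sqrt3}+o(1)\Big)\varsigma.$$
So Lemma 8 applies with $m=2/(3\sqrt3)$ and $\delta_\infty=0$. It gives
$$\limsup\frac{|S[c]|}Z\le\frac\pi{3\sqrt3}<\frac23,$$
which is (13).

**Case 3: $v\to\infty$ and $d$ is fixed.** Now $k\to\infty$ and $k=O(r)$. Hence $\beta\asymp k/r$ and $\varsigma\asymp r/\sqrt k$, so that $\varsigma\to\infty$ and $\varsigma=o(r)$.

Choose $\kappa>0$ so that $c=C/\kappa-D$ has mean zero on the unit sphere of $\mathbb R^d$. The function $c$ is Lipschitz, positively homogeneous, and invariant under adding multiples of $\mathbf 1$. By (5), $|c|=O(D)$. With $\theta_a=(a-\xi r)/\varsigma$, we have
$$\frac{\langle c,q\rangle}\varsigma=\sum_{\mathbf a}c(\theta_{a_1},\dots,\theta_{a_d})\,q_{a_1}\cdots q_{a_d},\tag{15}$$
and likewise for $\tilde q$.

Lemma 6 and (11) give $\sum_a(1+\theta_a^2)|q_a|=O(1)$. So in either sum, the terms with $\max_i|\theta_{a_i}|>M$ have total absolute value $O(1/M)$. It therefore suffices to estimate the weights uniformly for bounded $\theta_a$.

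In that range,
$$\frac{x+a}{a+1}=1+\frac zr\Big(1-\frac{a-\xi r}{\xi r}+O(1/k)\Big),\qquad\frac{y+r-1-a}{r-a}=1+\frac zr\Big(1+\frac{a-\xi r}{(1-\xi)r}+O(1/k)\Big).$$
Since $z/(z+r)\sim re^{i\delta}/\sigma^2=O(k/r)$, equation (14) yields
$$\log\frac{q_{a+1}}{q_a}=-\frac z{z+r}\cdot\frac{a-\xi r}{r\xi(1-\xi)}+O(1/r)=\frac{-e^{i\delta}\theta_a+o(1)}\varsigma.\tag{16}$$
Summing from $a_0=\lfloor\xi r\rfloor$, we get $q_a=q_{a_0}\big(\exp(-e^{i\delta}\theta_a^2/2)+o(1)\big)$. In particular $q_{a_0}=O(1/\varsigma)$, because $\sum_a|q_a|=O(1)$. Thus (15) is a Riemann sum, and it equals
$$(\varsigma q_{a_0})^d\int_{\mathbb R^d}c(\boldsymbol\theta)\exp\big(-e^{i\delta}\|\boldsymbol\theta\|_2^2/2\big)\,d\boldsymbol\theta+o(1).$$
The integral vanishes, because $c$ has mean zero on every sphere about the origin. So $\langle c,q\rangle/\varsigma\to0$.

The weights $\tilde q_a$ cancel by oscillation instead. We have
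$$\frac{\tilde q_{a+1}}{\tilde q_a}=\frac{q_{a+1}}{q_a}\,e^{2i\arg(y+r-1-a)}.$$
For bounded $\theta_a$, the real and imaginary parts of $y+r-1-a$ are asymptotic to those of $(1-\xi)(z_0+r)$. Its argument is therefore $(1+o(1))\beta$.

Let $j=\lfloor\pi/(2\beta)\rfloor$. Then $\pi/4\le j\beta\le\pi/2$, and $j=O(r/k)=o(\varsigma)$. By (16),
$$\tilde q_{a+j}=\big(e^{2ij\beta}+o(1)\big)\tilde q_a,\qquad\theta_{a+j}=\theta_a+o(1).$$
Replacing $a_1$ by $a_1+j$ in the sum $\Sigma=\langle c,\tilde q\rangle/\varsigma$ shows that $\Sigma=e^{2ij\beta}\Sigma+o(1)$. Since $|1-e^{2ij\beta}|\ge\sqrt2$, we get $\Sigma\to0$. So Lemma 8 applies with $m=0$, and (13) holds.

Every case contradicts (8), and the proposition follows. $\square$
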